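# A short proof of the improved dimension dependence of the proximal sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yuan and Chen (2023) proved that a two-point rejection rule implements the restricted Gaussian oracle (RGO) of an $L_\alpha$-$\alpha$-semi-smooth potential at step size $\tilde\Theta(L_\alpha^{-2/(1+\alpha)}d^{-\alpha/(1+\alpha)})$. For smooth potentials, this gives a high-accuracy sampler with dimension dependence $\sqrt d$. We give a short, self-contained proof for the same algorithm, with a better constant. A moment of the acceptance ratio is a product of two integrals, and one application of the Prékopa–Leindler inequality bounds that product. It follows that the output density is everywhere at most $1+\varepsilon$ times the target density. No tail estimate is used, and one calculation covers all Hölder exponents, composite potentials and inexact proximal points.

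## 1 Introduction

The proximal sampler of Lee, Shen and Tian (2021) reduces sampling from $\nu\propto e^{-f}$ on $\mathbb R^d$ to repeated sampling from
$$\pi_y(x)\propto\exp\Big(-f(x)-\frac{\|x-y\|^2}{2\eta}\Big).$$
This subproblem is the restricted Gaussian oracle. The number of calls scales as $1/\eta$, so one wants the largest step size $\eta$ at which a call is cheap.

The main theorem of Fan, Yuan and Chen (2023, Theorem 3) states that $\mathcal O(1)$ expected evaluations of $f$ suffice for total variation error $\zeta$ whenever
$$\frac1\eta\ge 49M\big(1+\log(1+12/\zeta)\big),\qquad M:=L_\alpha^{\frac2{1+\alpha}}d^{\frac\alpha{1+\alpha}}.$$
We refer to that paper as FYC and use its arXiv numbering. Its proof first establishes a concentration inequality for semi-smooth functions, by Gaussian rotation and a two-parameter optimization, in three cases according to $\alpha$. A union bound and a dyadic sum then turn tail probabilities into an error bound. Seven further theorems adapt the argument to other metrics, composite potentials and inexact proximal points.

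In this paper we obtain all eight theorems from a single moment bound.

**Contribution.** Let $\rho$ be the acceptance ratio, which the algorithm truncates at $2$. First, we observe that truncation multiplies the output density by at most $1+\mathbb E(\rho-2)_+$. The $\chi^2$ bound, which has the longest RGO proof in FYC, then takes one line. Second, we bound $\mathbb E\rho^p$ directly for one large $p$. This needs only $2ab\le a^2/3+3b^2$ and the midpoint Prékopa–Leindler inequality, whose brief proof we include. Table 1 compares the resulting conditions. We also deduce the sampling bounds of FYC and recover their concentration inequality with its exact constants.

**Table 1.** Values of $1/(\eta M)$ that suffice for RGO error $\zeta$. In the last column, entries below $21$ are to be replaced by $21$.

| Error | FYC | Theorem 2 and Corollary 1 |
|---|---|---|
| TV | $49(1+\log(1+12/\zeta))$ | $21\log(2/\zeta)$ |
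| $\chi^2$ | $49(2+\log(1+522/\zeta))$ | $21\log(1/\zeta)$ |
| $W_2$, for $\eta\le1$ | $49(2+\log(1+192(d^2+2d)/\zeta^4))$ | $21\log(64d^2/\zeta^4)$ |
| Largest density ratio, minus $1$ | not treated | $21\log(1/\zeta)$ |

**Related works.** The algorithm is due to FYC, who built on Gopi, Lee and Liu (2022). Convergence of the exact proximal sampler in the generality needed here is due to Chen, Chewi, Salim and Wibisono (2022). Smaller dimension exponents are now known for smooth potentials by other methods (Chen, Chewi, Lu and Zhang, 2026; Guo et al., 2026). We claim no new exponent.

The closest source of our method is Maurey (1991). He used Prékopa–Leindler to bound $\mathbb Ee^{h(z)-h(x)}$ for Lipschitz $h$ and independent Gaussians $x,z$; see also Bobkov and Ledoux (2000). Our Lemma 2 is his argument with a slightly wider Gaussian at the midpoint. Replacing a Hölder condition by a smoothness condition with additive slack is familiar from Nesterov (2015) and Liang and Chen (2023). Kook, Vempala and Zhang (2024) also control the bias of a truncated rejection step by a multiplicative factor.

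**Comparison to other proofs.** Altschuler and Chewi (2024) reach $\sqrt d$ for smooth potentials through underdamped Langevin warm starts and the mixing theory of MALA. Chen, Chewi, Daskalakis and Rakhlin (2026) recover the FYC rates for all $\alpha$ using gradients alone. They need an estimator along a Gaussian rotation, a Bernoulli factory and a bound on the bias from clipping. Liu and Chewi (2026) treat smooth or Lipschitz potentials with an additional convex term. They use log-Sobolev estimates and the conductance of an independent Metropolis chain, and lose logarithmic factors. Vence-Nogueira (2026) obtains an exact RGO in the Lipschitz case by a considerably longer construction. Each of these works analyzes a different algorithm and has benefits that we do not pursue. The argument below needs no Gaussian interpolation, concentration theorem or inner Markov chain.

**Organization.** Section 2 gives the setting. Section 3 states the RGO theorem, and Appendix A contains its entire proof. Sections 4 and 5 treat the sampling bounds and composite potentials, and Section 6 concludes. Appendices B–D prove the remaining statements.

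## 2 Background: semi-smooth potentials and the proximal sampler

A function $f$ is $L_\alpha$-$\alpha$-semi-smooth, with $L_\alpha>0$ and $\alpha\in[0,1]$, if
$$\|f'(a)-f'(b)\|\le L_\alpha\|a-b\|^\alpha\qquad\text{for all }a\ne b. \tag{1}$$
Here $f$ is locally Lipschitz and $f'$ is a choice of subgradient. We only use that $f'=\nabla f$ almost everywhere. Convexity is not assumed.

Put $R=\sqrt{d/M}$. Since $L_\alpha r^\alpha=\sqrt M\,(r/R)^\alpha$, condition (1) implies
$$\|f'(a)-f'(b)\|\le\sqrt M\,\max\{1,\|a-b\|/R\},\qquad R=\sqrt{d/M}. \tag{2}$$
Our analysis of the algorithm uses only (2), in which $\alpha$ no longer appears.

We identify laws with their densities. As in FYC, we write
$$\|\mu-\nu\|_{\rm TV}=\int|\mu-\nu|,\qquad H_\nu(\mu)=\int\mu\log\frac\mu\nu,\qquad\chi^2_\nu(\mu)=\int\frac{\mu^2}\nu-1.$$
The Rényi divergence of order two is $\mathcal R_\nu=\log(1+\chi^2_\nu)$, and $W_2$ is the quadratic Wasserstein distance.

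> **Algorithm 1: Proximal sampler** (Lee, Shen and Tian, 2021)
>
> Start from $x_0\sim\mu_0$. For $t=1,\dots,T$, draw $y_t\sim\mathcal N(x_{t-1},\eta I)$ and then $x_t\sim\pi_{y_t}$. Return $x_T$.

### 2.1 Convergence with an exact RGO

We say that $\nu$ satisfies the log-Sobolev inequality (LSI) with constant $C_*$ if $\operatorname{Ent}_\nu(h^2)\le\frac2{C_*}\mathbb E_\nu\|\nabla h\|^2$ for all smooth $h$. It satisfies the Poincaré inequality (PI) with constant $C_*$ if $\operatorname{Var}_\nu h\le\frac1{C_*}\mathbb E_\nu\|\nabla h\|^2$. A $\beta$-strongly convex potential gives LSI with $C_*=\beta$. Let $P$ be the transition kernel of Algorithm 1.

**Theorem 1 (Chen, Chewi, Salim and Wibisono, 2022, Theorems 2–4).**

1. *If $\nu$ is log-concave, then $H_\nu(\mu P^T)\le W_2^2(\mu,\nu)/(T\eta)$.*
2. *Suppose that $\nu$ satisfies LSI with constant $C_*$ and $D\in\{H_\nu,\mathcal R_\nu\}$, or that $\nu$ satisfies PI with constant $C_*$ and $D=\chi^2_\nu$. Then $D(\mu P)\le D(\mu)/(1+C_*\eta)$.*

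We use this result only in Section 4. It plays no part in the RGO theorem.

## 3 Dimension dependence of the RGO from one moment bound

We write the FYC rule in a form that allows an inexact proximal point.

> **Algorithm 2: Two-point rejection rule** (FYC)
>
> 1. Choose $x_y$ so that $w:=y-\eta f'(x_y)$ satisfies $\|x_y-w\|\le R$. Set $g(x)=f(x)-\langle f'(x_y),x\rangle$.
> 2. Draw $x,z$ independently from $\phi:=\mathcal N(w,\eta I)$, and set $\rho=e^{g(z)-g(x)}$.
> 3. With probability $\min\{\rho/2,1\}$, return $x$. Otherwise go back to step 2.

Algorithm 2 of FYC is the case $x_y=w$, and their Algorithm 3 has $\|x_y-w\|\le R/7$. Both are therefore covered. Appendix D shows that a fixed-point iteration performs step 1 with logarithmically many subgradient queries.

Let $\hat\pi_y$ denote the law of the output. Expectations below are over one independent pair $x,z\sim\phi$. The first lemma measures the effect of truncation.

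**Lemma 1.** *If $\mathbb E\rho<\infty$, then each trial is accepted with probability at least $1/2$, and*
$$\hat\pi_y\le\big(1+\mathbb E(\rho-2)_+\big)\,\pi_y .$$

The second lemma turns a deterministic bound on increments into a moment bound.

**Lemma 2 (Gaussian midpoint bound).** *Let $h:\mathbb R^d\to\mathbb R$ be continuous, $c\in\mathbb R$ and $0\le\theta<1$. Suppose that*
$$h(w+u+v)-h(w+u-v)\le c+\frac{\theta\|u\|^2+\|v\|^2}{\eta}\qquad\text{for all }u,v\in\mathbb R^d .$$
*Then $\mathbb Ee^{h(z)-h(x)}\le e^c(1-\theta)^{-d}$.*

Together they give the main theorem.

**Theorem 2 (Pointwise RGO guarantee).** *Assume (2). Let $0<\eta\le1/(21M)$, and set*
$$\varepsilon=\exp\Big(-\frac1{21\eta M}\Big).$$
*For every $y$, Algorithm 2 evaluates $f$ at most four times in expectation, and*
$$\hat\pi_y\le(1+\varepsilon)\,\pi_y .$$

**Corollary 1 (RGO error in TV, $\chi^2$ and $W_2$).** *In the setting of Theorem 2,*
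$$\|\hat\pi_y-\pi_y\|_{\rm TV}\le2\varepsilon,\qquad\chi^2_{\pi_y}(\hat\pi_y)\le\varepsilon,\qquad W_2^2(\hat\pi_y,\pi_y)\le8\eta d\sqrt\varepsilon .$$

**Sketch of proof.** Integrating (2) along a segment shows that Lemma 2 applies to $h=pg$, with $p=1/(7\eta M)$, $c=p/3$ and $\theta=1/(21d)$. This gives $\mathbb E(\rho/2)^p\le\varepsilon$, and Lemma 1 concludes because $(\rho-2)_+\le(\rho/2)^p$. Appendix A gives every step.

Corollary 1 yields the last column of Table 1. For every $\zeta>0$, the FYC entry in each row exceeds both $21$ and our entry. Hence their Theorems 3, 4 and 9 follow with the stated constants. So do their Theorems 7, 8 and 10 on inexact proximal points, which have $98$ in place of $49$.

Lemma 2 also explains the factor $\sqrt d$. For smooth $f$ and $x_y=w$, the increment of $g$ is at most $2L_1\|u\|\|v\|+L_1\|v\|^2$. The lemma absorbs $\|v\|^2/\eta$ at no cost, and a term of order $\|u\|^2/(\eta d)$ at constant cost. These two squares dominate the cross term once $\eta L_1\sqrt d$ is small.

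**Remark 1 (A smaller power of the logarithm).** Fix $\Lambda\ge1$, and replace $d$ by $k=\max\{1,d/\Lambda\}$ in the definitions of $M$ and $R$. Under (1), the same proof gives $\hat\pi_y\le(1+e^{-\Lambda})\pi_y$ at
$$1/\eta=21\big(L_\alpha^2\max\{d,\Lambda\}^\alpha\Lambda\big)^{1/(1+\alpha)};$$
see Appendix A.3. This step size is at least of the order obtained by Chen, Chewi, Daskalakis and Rakhlin (2026, Theorem 3.3) for their gradient-only algorithm.

The concentration inequality of FYC is no longer needed for sampling. It also follows from Lemma 2, as Appendix B shows.

**Theorem 3 (FYC, Theorem 2).** *Let $X\sim\mathcal N(w,\eta I)$, and let $\ell$ be $L_\alpha$-$\alpha$-semi-smooth with $\ell'(w)=0$. For all $r>0$ and $\tau\in(0,d)$,*
$$\Pr\big(\ell(X)-\mathbb E\ell(X)\ge r\big)\le\Big(1-\frac\tau d\Big)^{-d/2}\exp\Big(-\frac{C\tau^{\frac\alpha{1+\alpha}}r^{\frac2{1+\alpha}}}{M\eta}\Big),$$
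*where $C=(1+\alpha)\big(2^{1-\alpha}\alpha^{-\alpha}\pi^{-2}\big)^{1/(1+\alpha)}$ and $0^0=1$.*

## 4 Complexity bounds of proximal sampling

Assume (2), and let $\hat\mu_t$ be the law of $x_t$ when Algorithm 1 uses Algorithm 2 as its RGO. Averaging Theorem 2 over $y$ gives
$$\hat\mu_{t+1}\le(1+\varepsilon)\,\hat\mu_tP. \tag{3}$$
One elementary lemma then handles all three divergences.

**Lemma 3.** *Let $\hat\mu\le(1+a)\mu$ be probability densities, with $0<a\le1$. For each $D\in\{H_\nu,\mathcal R_\nu,\chi^2_\nu\}$,*
$$D(\hat\mu)\le(1+a)^2D(\mu)+3\sqrt a .$$

Given an accuracy $\delta\in(0,1]$ and a number $A\ge1$, specified below, we choose
$$\Lambda=\log(eA/\delta),\qquad\eta=\frac1{420M\Lambda}. \tag{4}$$
Each iteration then uses at most four function values in expectation. The proofs for this section are in Appendix C.

### 4.1 Strongly convex potentials and isoperimetric targets

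**Proposition 1.** *Let $C_*$ and $D$ be as in Theorem 1(2), and take $A=\max\{1,M/C_*\}$. Then $D(\hat\mu_T)\le\delta$ whenever*
$$T\ge840\,A\Lambda\log\big(2D(\mu_0)/\delta\big).$$

To change metric, recall that $\|\mu-\nu\|_{\rm TV}^2\le\min\{2H_\nu(\mu),\chi^2_\nu(\mu)\}$. Under LSI, also $W_2^2(\mu,\nu)\le2H_\nu(\mu)/C_*$ (Otto and Villani, 2000). Adjusting the accuracy in Proposition 1 accordingly gives Table 2.

**Table 2.** Iterations that suffice for error $\delta$, up to an absolute constant. Logarithms are understood to be at least $1$.

| Assumption | Metric | Iterations |
|---|---|---|
| LSI | TV | $A\log(A/\delta)\log(\sqrt{H_\nu(\mu_0)}/\delta)$ |
| LSI | $\chi^2$ | $A\log(A/\delta)\log(\mathcal R_\nu(\mu_0)/\delta)$ |
| LSI | $W_2$ | $A\log\frac A{C_*\delta^2}\log\frac{H_\nu(\mu_0)}{C_*\delta^2}$ |
| PI | TV | $A\log(A/\delta)\log(\chi^2_\nu(\mu_0)/\delta^2)$ |
| PI | $\chi^2$ | $A\log(A/\delta)\log(\chi^2_\nu(\mu_0)/\delta)$ |

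For smooth $f$ we have $M=L_1\sqrt d$. We thus recover the FYC bounds $\tilde{\mathcal O}(L_1\sqrt d/\beta)$ under strong convexity and $\tilde{\mathcal O}(L_1\sqrt d/C_*)$ under LSI, without a warm start. In the $W_2$ bound, FYC write the first logarithm as $\log(L_1d/(\beta\delta))$, treating their restriction $\eta\le1$ as inactive. In that regime our logarithm is at most a constant multiple of theirs.

### 4.2 Convex potentials

**Proposition 2.** *Let $f$ be convex, and take $A=\max\{1,MW_2^2(\mu_0,\nu)/\delta^2\}$. Then $\|\hat\mu_T-\nu\|_{\rm TV}\le\delta$ for $T=\lceil3360A\Lambda\rceil$.*

## 5 Extension to composite potentials

Let $f=\sum_{j=1}^nf_j$, where $f_j$ is $L_{\alpha_j}$-$\alpha_j$-semi-smooth. Define
$$M_j=L_{\alpha_j}^{\frac2{1+\alpha_j}}d^{\frac{\alpha_j}{1+\alpha_j}},\qquad M=\Big(\sum_j\sqrt{M_j}\Big)^2 .$$
Since $M_j\le M$, for every $r>0$ we have
$$\sum_jL_{\alpha_j}r^{\alpha_j}=\sum_j\sqrt{M_j}\Big(r\sqrt{M_j/d}\Big)^{\alpha_j}\le\sqrt M\max\Big\{1,r\sqrt{M/d}\Big\}.$$
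Thus $f$ satisfies (2), and Theorem 2, Corollary 1 and Section 4 apply unchanged. This $M$ is the constant $M_{L,d}$ of FYC. We obtain their Theorems 5 and 6 without the factor $n$ inside the logarithms, together with the corresponding sampling bounds.

## 6 Concluding remark

The two-point rule is governed by one moment of its acceptance ratio, and this moment has exactly the product form that Prékopa–Leindler controls. The proof uses the quadratic loss in $\log\phi(x)+\log\phi(z)$ as $x$ and $z$ move away from their midpoint. Strongly log-concave densities share this property, so it is natural to ask whether the argument also shortens the analysis of non-Gaussian proposals such as those of Liu and Chewi (2026).

## Appendix A. Proof of the main result

### A.1 Proof of Lemma 1

Put $\bar\rho=\min\{\rho,2\}$, so that a trial is accepted with probability $\mathbb E\bar\rho/2$. Exchanging $x$ and $z$ replaces $\rho$ by $1/\rho$, and $\min\{\rho,2\}+\min\{1/\rho,2\}\ge2$. Hence $\mathbb E\bar\rho\ge1$.

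Expanding the square with $w=y-\eta f'(x_y)$ shows that $\pi_y\propto e^{-g}\phi$. Since $\mathbb E[\rho\mid x]\propto e^{-g(x)}$, the target and output densities are
$$\pi_y(x)=\phi(x)\frac{\mathbb E[\rho\mid x]}{\mathbb E\rho},\qquad\hat\pi_y(x)=\phi(x)\frac{\mathbb E[\bar\rho\mid x]}{\mathbb E\bar\rho}. \tag{5}$$
Now $\rho=\bar\rho+(\rho-2)_+$, so $\hat\pi_y/\pi_y\le\mathbb E\rho/\mathbb E\bar\rho\le1+\mathbb E(\rho-2)_+$. ∎

### A.2 Proof of Lemma 2

We use the following case of the Prékopa–Leindler inequality. *Let $F,G,K$ be positive continuous functions on $\mathbb R^d$, with $K$ bounded by a multiple of a Gaussian density. If $F(z)G(x)\le K(\frac{x+z}2)^2$ for all $x,z$, then $\int F\int G\le(\int K)^2$.*

Translate so that $w=0$, and take $F=e^h\phi$ and $G=e^{-h}\phi$. The parallelogram identity and the hypothesis of the lemma give
$$F(u+v)G(u-v)=\frac{e^{h(u+v)-h(u-v)-(\|u\|^2+\|v\|^2)/\eta}}{(2\pi\eta)^d}\le\frac{e^{c-(1-\theta)\|u\|^2/\eta}}{(2\pi\eta)^d}=:K(u)^2 .$$
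Therefore $\mathbb Ee^{h(z)-h(x)}=\int F\int G\le(\int K)^2=e^c(1-\theta)^{-d}$. ∎

For completeness, here is the classical proof of the quoted inequality (see Ball, 1997). Setting $x=0$ or $z=0$ shows that $F$ and $G$ also have Gaussian decay. For $d=1$, let $z(t)$ and $x(t)$ be the quantile functions of $F/\int F$ and $G/\int G$. They are increasing $C^1$ bijections from $(0,1)$ to $\mathbb R$, with $F(z)z'=\int F$ and $G(x)x'=\int G$. Thus
$$\int K=\int_0^1K\Big(\frac{x+z}2\Big)\frac{x'+z'}2\,dt\ge\int_0^1\sqrt{F(z)G(x)\,z'x'}\,dt=\Big(\int F\int G\Big)^{1/2}.$$
For $d>1$, integrate out the last coordinate of $F$, $G$ and $K$. The resulting functions are positive, have Gaussian decay and are continuous by dominated convergence. By the one-dimensional case they satisfy the midpoint hypothesis on $\mathbb R^{d-1}$, so induction applies.

### A.3 Proof of Theorem 2

Translate so that $w=0$. Since $\|x_y\|\le R$, condition (2) gives
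$$\|g'(a)\|=\|f'(a)-f'(x_y)\|\le\sqrt M+M\|a\|/\sqrt d .$$
Integrate along $a=u+tv$ for $-1\le t\le1$, and then apply $2ab\le a^2/3+3b^2$ twice:
$$
\begin{aligned}
g(u+v)-g(u-v)&\le2\sqrt M\,\|v\|+\frac{2M\|u\|\|v\|}{\sqrt d}+M\|v\|^2\\
&\le\frac13+7M\Big(\frac{\|u\|^2}{21d}+\|v\|^2\Big).
\end{aligned}\tag{6}
$$
If $g$ is only locally Lipschitz, the integration is valid for almost every $(u,v)$ by Fubini's theorem, and (6) extends to all $(u,v)$ by continuity.

Let $p=1/(7\eta M)\ge3$. By (6), Lemma 2 applies with $h=pg$, $c=p/3$ and $\theta=1/(21d)$. Together with Bernoulli's inequality, it gives
$$\mathbb E(\rho/2)^p\le2^{-p}e^{p/3}\Big(1-\frac1{21d}\Big)^{-d}\le\frac{21}{20}\,2^{-p}e^{p/3}\le e^{-p/3}=\varepsilon. \tag{7}$$
The last inequality uses $\log2-\frac23>\frac1{40}$ and $\log\frac{21}{20}<\frac1{20}$.

For $t\ge1$ we have $4(t-1)\le t^2$, so both $2(t-1)$ and $4(t-1)^2$ are at most $t^3\le t^p$. Taking $t=\rho/2$ and using (7),
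$$\mathbb E(\rho-2)_+\le\varepsilon,\qquad\mathbb E(\rho-2)_+^2\le\varepsilon. \tag{8}$$
Lemma 1 now gives $\hat\pi_y\le(1+\varepsilon)\pi_y$. It also bounds the expected number of trials by two, and each trial evaluates $f$ twice. ∎

For Remark 1, conditions (2) and (6) hold with $k$ in place of $d$, so we may take $\theta=1/(21k)$. The stated step size equals $1/(21M\Lambda)$, so $p=3\Lambda$. The factor $21/20$ in (7) becomes $(21/20)^{d/k}\le e^{\Lambda/20}\le e^{p/40}$, and the conclusion of (7) still holds.

### A.4 Proof of Corollary 1

The pointwise bound gives
$$\|\hat\pi_y-\pi_y\|_{\rm TV}=2\int(\hat\pi_y-\pi_y)_+\le2\varepsilon,\qquad\chi^2_{\pi_y}(\hat\pi_y)=\int\hat\pi_y\frac{\hat\pi_y}{\pi_y}-1\le\varepsilon .$$

For $W_2$, use (5) to write $\pi_y=(1-s)\hat\pi_y+\sigma$, where
$$\sigma(x)=\phi(x)\frac{\mathbb E[(\rho-2)_+\mid x]}{\mathbb E\rho},\qquad s=\int\sigma .$$
Since $\mathbb E\rho\ge\mathbb E\bar\rho\ge1$, we have $s\le\varepsilon$ and $\hat\pi_y\le2\phi$. Leave the common mass $(1-s)\hat\pi_y$ in place, and couple $s\hat\pi_y$ with $\sigma$ arbitrarily. Then
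$$
\begin{aligned}
W_2^2(\hat\pi_y,\pi_y)&\le2s\int\|x-w\|^2\hat\pi_y(x)\,dx+2\,\mathbb E\big[\|x-w\|^2(\rho-2)_+\big]\\
&\le4\varepsilon\eta d+2\sqrt3\,\eta d\sqrt\varepsilon\le8\eta d\sqrt\varepsilon .
\end{aligned}
$$
The second line uses Cauchy–Schwarz, (8) and $\mathbb E\|x-w\|^4\le3\eta^2d^2$. ∎

## Appendix B. The concentration inequality

**Proof of Theorem 3.** Take $w=0$ and $\theta=\tau/(2d)<1/2$. The claimed exponent is $-\psi(r)/\eta$, where
$$\psi(t)=(1+\alpha)\Big[\frac{2t^2}{\pi^2L_\alpha^2}\Big(\frac\theta\alpha\Big)^\alpha\Big]^{1/(1+\alpha)} .$$
Powers with exponent $\alpha$ are read as $1$ when $\alpha=0$. The function $\psi$ is convex on $\mathbb R$.

Let $\Delta=\ell(u+v)-\ell(u-v)$. The average of $\|u+tv\|^2$ over $t\in[-1,1]$ is $s=\|u\|^2+\|v\|^2/3$. Integrating $\|\ell'(a)\|\le L_\alpha\|a\|^\alpha$ along this segment and using Jensen's inequality gives $|\Delta|\le2L_\alpha\|v\|s^{\alpha/2}$. By the weighted AM–GM inequality,
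$$\psi(\Delta)\le(1+\alpha)\Big[\frac{8\|v\|^2}{\pi^2}\Big(\frac{\theta s}\alpha\Big)^\alpha\Big]^{1/(1+\alpha)}\le\frac{8\|v\|^2}{\pi^2}+\theta s\le\theta\|u\|^2+\|v\|^2,$$
where the last step uses $8/\pi^2+1/6<1$.

Put $\lambda=\psi'(r)>0$. Convexity gives $\lambda\Delta\le\lambda r-\psi(r)+\psi(\Delta)$. Hence Lemma 2 applies to $h=\lambda\ell/\eta$ with $c=(\lambda r-\psi(r))/\eta$. By the inequalities of Markov and Jensen,
$$\Pr\big(\ell(X)-\mathbb E\ell(X)\ge r\big)\le e^{-\lambda r/\eta}\,\mathbb Ee^{h(X)}\,\mathbb Ee^{-h(X)}\le(1-\theta)^{-d}e^{-\psi(r)/\eta}.$$
The claim follows from $(1-\theta)^2\ge1-\tau/d$. ∎

## Appendix C. Proof of the sampling bounds

### C.1 Proof of Lemma 3

The claims for $\chi^2_\nu$ and $\mathcal R_\nu$ follow from $\int\hat\mu^2/\nu\le(1+a)^2\int\mu^2/\nu$ and $(1+a)^2\le1+3a$.

For $H_\nu$, write $(1+a)\mu=\hat\mu+a\sigma$, where $\sigma$ is a probability density. Using $\mu\ge\hat\mu/(1+a)$ and $\mu\ge a\sigma/(1+a)$, we get
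$$
\begin{aligned}
(1+a)H_\nu(\mu)&=\int\hat\mu\log\frac\mu\nu+a\int\sigma\log\frac\mu\nu\\
&\ge H_\nu(\hat\mu)-\log(1+a)+aH_\nu(\sigma)-a\log(1+1/a).
\end{aligned}
$$
Since $H_\nu(\sigma)\ge0$ and $\log(1+t)\le\sqrt t$, the right side is at least $H_\nu(\hat\mu)-2\sqrt a$. ∎

### C.2 Proof of Proposition 1

Set $b=M\eta/A=1/(420A\Lambda)$. The choice (4) gives $\sqrt\varepsilon=e^{-10\Lambda}$ and $A/\delta=e^{\Lambda-1}$. Since $1\le\Lambda\le e^{\Lambda-1}$,
$$\frac{\sqrt\varepsilon}{b\delta}\le420\,e^{-8\Lambda-2}\le420\,e^{-10}<\frac1{50}. \tag{9}$$
In particular, $(1+\varepsilon)^2\le1+b/4\le(1+b)(1-b/2)$. Also $C_*\eta\ge b$. Combining (3), Lemma 3 and Theorem 1(2) gives
$$D(\hat\mu_{t+1})\le(1-b/2)D(\hat\mu_t)+3\sqrt\varepsilon .$$
Therefore $D(\hat\mu_T)\le e^{-bT/2}D(\mu_0)+6\sqrt\varepsilon/b$. For the stated $T$, each term is at most $\delta/2$. ∎

### C.3 Proof of Proposition 2

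Define $b$ as above, so that (9) holds and $T=\lceil8/b\rceil\le9/b$. Then $T\eta\ge8W_2^2(\mu_0,\nu)/\delta^2$. Theorem 1(1) and Pinsker's inequality give $\|\mu_0P^T-\nu\|_{\rm TV}\le\delta/2$.

Iterating (3) gives $\hat\mu_T\le e^{T\varepsilon}\mu_0P^T$. By (9), $\varepsilon\le b\delta/2500$, so $T\varepsilon\le\delta/8$. Hence $\|\hat\mu_T-\mu_0P^T\|_{\rm TV}\le2(e^{T\varepsilon}-1)\le\delta/2$, and the triangle inequality completes the proof. ∎

## Appendix D. Computing an approximate proximal point

Assume (2) and $\eta\le1/(21M)$. Set $a_0=y$, $a_{i+1}=y-\eta f'(a_i)$ and $r_i=\|a_{i+1}-a_i\|$. As long as $r_i>R$, condition (2) gives
$$r_{i+1}=\eta\|f'(a_{i+1})-f'(a_i)\|\le\frac{\eta M}{\sqrt d}\,r_i\le\frac{r_i}{21}.$$
At the first index with $r_i\le R$, take $x_y=a_i$ and $w=a_{i+1}$. This performs step 1 of Algorithm 2 with at most
$$1+\big\lceil\log_{21}\max\{1,\eta\|f'(y)\|/R\}\big\rceil$$
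subgradient queries. It requires neither convexity nor the existence of an exact stationary point.
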